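\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\Rd}{\mathbb{R}^d}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Does $\alpha$-LinUCB Need a New Potential?\\ A Short Proof of Its Regret Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ben Yahmed, Abeille, Janz and Calauz\`enes recently proved that, on an $M$-smooth and $m$-strongly convex action set, LinUCB run with an arbitrary width $\alpha>0$ has regret $\cO\bigl(\frac{M}{m}\frac{\alpha^2+\beta^2}{\alpha}\sqrt{dT}\bigr)$ up to iterated logarithms, where $\beta$ is the statistically valid width. We prove this theorem, and their accompanying theorem on the growth of the design matrix, from three short lemmas. One deterministic inequality shows that the current exploration bonus controls both the current regret and the current uncertainty about every action that will be played later. The ordinary log-determinant argument, restarted at each dyadic level of the bonus, then completes the proof. No capped potential, eigenvector analysis, change of coordinates or localisation is needed. The resulting regret bound is also slightly stronger: it has explicit constants, is uniform over bounded parameters, and carries no iterated logarithm at $\alpha=\beta$.
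\end{abstract}

\section{Introduction}

A stochastic linear bandit is specified by a closed subset $\cX$ of the Euclidean unit ball of $\Rd$ and a vector $\theta^\star\in\Rd$ hidden from the learner. In rounds $t=1,\dots,T$, the learner plays $x_t\in\cX$ and observes $y_t=\ip{\theta^\star}{x_t}+\eta_t$, where $\eta_t$ is noise. With $x^\star$ a maximiser of $\ip{\theta^\star}{\cdot}$ over $\cX$, performance is measured by the regret
\[
\cR_T:=\sum_{t=1}^T r_t,\qquad r_t:=\ip{\theta^\star}{x^\star-x_t}.
\]
The algorithm $\alpha$-LinUCB takes a width $\alpha>0$ and a regulariser $\lambda_0>0$. It forms the design matrix $V_t:=\lambda_0 I+\sum_{s<t}x_sx_s^\top$ and the estimate $\hat\theta_t:=V_t^{-1}\sum_{s<t}x_sy_s$, and chooses, with ties broken arbitrarily,
\begin{equation}\label{eq:rule}
(x_t,\theta_t)\in\argmax_{(x,\theta)\in\cX\times\cC_t(\alpha)}\ip{\theta}{x},
\qquad
\cC_t(\alpha):=\{\theta\in\Rd:\norm{\theta-\hat\theta_t}_{V_t}\le\alpha\}.
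\end{equation}
We call $b_t:=\norm{x_t}_{V_t^{-1}}$ the \emph{bonus} of round $t$.

The textbook analysis takes $\alpha=\beta\asymp\sqrt{d\log T}$, large enough for the ellipsoids to contain $\theta^\star$, and has two steps \citep{abbasi2011}. Optimism gives $r_t\le2\beta b_t$, and the elliptical potential lemma gives $\sum_t\min\{1,b_t\}=\cO(\sqrt{dT\log T})$. \citet{benyahmed2026} showed that on a curved action set one may use any $\alpha>0$, and that the factor $\sqrt{\log T}$ of the second step can be avoided. Their proof replaces both steps by a detailed study of the spectrum of $V_t$, built around a new, capped potential. It is natural to ask: \emph{does $\alpha$-LinUCB need a new potential?}

We show that it does not. Under the same assumptions, both textbook steps can be repaired directly.
\begin{itemize}
\item \emph{Regret is bounded by the bonus, without optimism.} The action $x_t$ is nearly optimal for \emph{every} parameter $\theta$, with a gap of at most $\frac{M}{m\alpha}\norm{\theta-\theta_t}_{V_t}^2\,b_t$ (Lemma~\ref{lem:round}). This holds deterministically from the first round. Taking $\theta=\theta^\star$ bounds $r_t$ by a multiple of $b_t$.

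\item \emph{The algorithm is weakly greedy for uncertainty.} Taking $\theta$ near a later parameter $\theta_s$ in the same inequality gives $\norm{x_s}_{V_t^{-1}}\le Kb_t$ for all $s\ge t$, with $K\asymp\frac Mm\frac{\alpha+\beta}{\alpha}$ (Lemma~\ref{lem:bonus}). Up to the factor $K$, the current action is the most uncertain of those still to be played.

\item \emph{The ordinary potential suffices.} Among the rounds whose bonus lies in $(a,2a]$, we start the usual determinant argument at the first one. Weak greediness then replaces $\log T$ by $\log K$ (Lemma~\ref{lem:count}), and both theorems of \citet{benyahmed2026} follow in a few lines.
\end{itemize}

\paragraph{Notation.}
For a positive definite matrix $V$, we set $\norm{u}_V:=(u^\top Vu)^{1/2}$. The symbol $\preceq$ denotes the positive semidefinite order, $|S|$ is the size of a set $S$, and $[T]:=\{1,\dots,T\}$. Logarithms are natural.

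\section{Related work}

The closest work is \citet{benyahmed2026}, to whom both main theorems are due; theirs is the only earlier proof we know. The curvature assumption comes from the analysis of randomised exploration by \citet{abeille2025}. We describe below what is borrowed and what is different.

\paragraph{The original proof.}
\citet[Appendices D and E]{benyahmed2026} first localise the ellipsoids around $\theta^\star$ and prove a preliminary $\sqrt{t/\log t}$ growth rate for the design. In coordinates supplied by the theorems of John and Alexandrov, they bound the spectral gap of $V_t$ and the misalignment of its top eigenvector, and split $b_t^2$ over three groups of eigenvalues. A capped potential then gives a doubling lemma, and an induction gives the rate $\sqrt t$, from which the regret bound is derived. We use none of these steps.

We do borrow two computations, and prove them again in Lemma~\ref{lem:round}. One is the comparison of $\theta_t$ with two symmetric points $\hat\theta_t\pm v$, which they call the exploration engine. The other is the expansion of a Bregman divergence in their per-round regret lemma. They use localisation to express both in terms of the optimal reward. We keep the value $\ip{\theta_t}{x_t}$ in both, and it cancels. Our contribution is this cancellation, the weak greediness that it yields, and the use of weak greediness to restart the potential.

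\paragraph{Counting large bonuses.}
Bounding the number of rounds in which $b_t$ exceeds a threshold is a standard device. See \citet[Exercise 19.3]{lattimore2020}, its precursor in \citet{russo2013}, and the elliptical potential count lemmas of \citet{gales2022} and \citet{kim2022}; the latter also use dyadic peeling. Step~1 of Lemma~\ref{lem:count} is this known argument, with an arbitrary initial matrix. Always sampling the most uncertain point is the design algorithm of \citet{wynn1970}. We take the term \emph{weakly greedy} from approximation theory, where \citet{devore2013} analyse a related selection rule through determinants over blocks of steps.

\paragraph{Design growth on curved action sets.}
\citet{banerjee2023} show that $\cO(\sqrt T)$ regret on a curved set forces the smallest eigenvalue of the expected design to grow like $\sqrt T$. \citet{fan2025} describe the whole spectrum on the unit ball, for LinUCB with a normalised estimate and a sufficiently large width. \citet{guclu2026} obtain $\cO(\sqrt T\log T)$ regret on the sphere without optimism, from a drift inequality for $1/\Tr V_t^{-1}$; their UCB variant replaces the ellipsoid by a box. These results do not cover the rule~\eqref{eq:rule} for all widths and all curved action sets.

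\section{Assumptions}

Our two assumptions are exactly those of \citet{benyahmed2026}.

\paragraph{Noise.}
Write $\cF_t:=\sigma(x_1,y_1,\dots,x_t,y_t,x_{t+1})$.

\begin{assumption}[Sub-Gaussian noise]\label{ass:noise}
For all $t\in[T]$ and $\upsilon\in\mathbb R$, we have $\mathbb E[\eta_t\mid\cF_{t-1}]=0$ and $\mathbb E[e^{\upsilon\eta_t}\mid\cF_{t-1}]\le e^{\mu^2\upsilon^2/2}$.
\end{assumption}

\paragraph{Geometry.}
Let $J(\theta):=\max_{x\in\cX}\ip{\theta}{x}$ be the support function of $\cX$, and put $J_\star:=J(\theta^\star)$. For a differentiable function $f$, let $D_f(u,v):=f(u)-f(v)-\ip{\nabla f(v)}{u-v}$.

\begin{assumption}[Smooth, strongly convex action set]\label{ass:set}
The set $\cX$ contains a neighbourhood of the origin, $J^2$ is differentiable, and for some norm $\norm{\cdot}_*$ and constants $0<m\le M$,
\begin{equation}\label{eq:curv}
\frac m2\norm{\theta-\theta'}_*^2\le D_{J^2}(\theta,\theta')\le\frac M2\norm{\theta-\theta'}_*^2
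\qquad\text{for all }\theta,\theta'\in\Rd.
\end{equation}
\end{assumption}

The first condition gives $J(\theta)>0$ for $\theta\ne0$. Centred balls and ellipsoids satisfy the assumption with $\norm{\cdot}_*=J$ and $m=M=2$.

\section{Main Results}

Probability enters only through the following standard event. It is the one result that we quote without proof.

\begin{proposition}[{Confidence event; \citealp[Theorem 2 and Lemma 10]{abbasi2011}}]\label{prop:conf}
Suppose that Assumption~\ref{ass:noise} holds and $\norm{\theta^\star}_2\le S^\star$. For $\delta\in(0,1)$, put
\[
\beta:=\mu\sqrt{2\log\frac1\delta+d\log\Bigl(1+\frac{T}{d\lambda_0}\Bigr)}+\sqrt{\lambda_0}\,S^\star .
\]
The event $\cE:=\{\norm{\hat\theta_t-\theta^\star}_{V_t}\le\beta\text{ for all }t\in[T]\}$ has probability at least $1-\delta$.
\end{proposition}

The bounds use the constants
\[
G:=\frac Mm\frac{(\alpha+\beta)^2}{\alpha},\qquad
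K:=9\,\frac Mm\frac{\alpha+\beta}{\alpha},\qquad
L:=\log(3K),\qquad
N_0:=\begin{cases}0&\text{if }\lambda_0\ge1,\\ 4d\log(2/\lambda_0)&\text{if }\lambda_0<1,\end{cases}
\]
and the largest gap $\Delta:=\max_{x\in\cX}\ip{\theta^\star}{x^\star-x}\le2S^\star$.

\begin{theorem}[Regret]\label{thm:regret}
Under Assumptions~\ref{ass:noise} and~\ref{ass:set}, for all $\alpha,\lambda_0>0$ and $T\ge1$, on the event $\cE$,
\[
\cR_T\le 7\,\frac Mm\,\frac{(\alpha+\beta)^2}{\alpha}\sqrt{dTL}+\Delta N_0 .
\]
\end{theorem}

Here $(\alpha+\beta)^2\le2(\alpha^2+\beta^2)$, the term $\Delta N_0$ does not depend on $T$, and $L=\cO(\log\log T)$ for fixed $\alpha$. Theorem~\ref{thm:regret} therefore contains the regret theorem of \citet{benyahmed2026}. Nothing is lost in the factor that their notation suppresses: that factor is at least $\sqrt{\log(8\Gamma)}$, where their constant $\Gamma$ exceeds $dK^4\log T$, while ours is $\sqrt{\log(3K)}$.

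There are two small gains. Their proof adds a burn-in cost that diverges as $\theta^\star\to0$, whereas Theorem~\ref{thm:regret} is uniform over $\norm{\theta^\star}_2\le S^\star$. Also, $L=\log(54M/m)$ at $\alpha=\beta$, so no iterated logarithm remains. For example, standard LinUCB with $\lambda_0\ge1$ on a centred ball or ellipsoid satisfies $\cR_T\le56\,\beta\sqrt{dT}$ on $\cE$.

The second theorem concerns the squared width
\[
\omega_t:=\max\{\norm{v}_*^2:\norm{v}_{V_t}\le1\}.
\]
It is nonincreasing in $t$, because $V_t\preceq V_{t+1}$, and it equals $1/\lambda_{\min}(V_t)$ when $\norm{\cdot}_*=\norm{\cdot}_2$.

\begin{theorem}[Spectral growth]\label{thm:spectral}
Under Assumptions~\ref{ass:noise} and~\ref{ass:set}, suppose that $\theta^\star\neq0$ and put $T_B:=\max\{2N_0,\,25\,dLG^2/J_\star^2\}$. On the event $\cE$, every round $t$ with $T_B\le t\le T$ satisfies
\[
\omega_t\le\frac{1}{c_0\sqrt t},\qquad\text{where}\qquad c_0:=\frac{m\alpha}{80\,J_\star\sqrt{dL}} .
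\]
\end{theorem}

Since $T_B$ is polylogarithmic in $T$, this is the spectral growth theorem of \citet{benyahmed2026}. We do not need it to prove Theorem~\ref{thm:regret}.

\section{Proofs}\label{sec:proofs}

Section~\ref{sec:geometry} uses curvature to bound each quantity of interest by the bonus. Section~\ref{sec:count} counts the rounds with a large bonus. Section~\ref{sec:finish} combines the two.

\subsection{From curvature to the bonus}\label{sec:geometry}

Write $J_t:=J(\theta_t)$. The first lemma holds for any value of $\hat\theta_t$ and does not involve $\theta^\star$.

\begin{lemma}[One round]\label{lem:round}
Under Assumption~\ref{ass:set}, every round $t$ satisfies $J_t>0$ and
\begin{equation}\label{eq:width}
\omega_t\le\frac{4J_t\,b_t}{m\alpha}.
\end{equation}
Moreover, for every $\theta\in\Rd$,
\begin{equation}\label{eq:gap}
\bigl(J(\theta)-\ip{\theta}{x_t}\bigr)+\frac{(J(\theta)-J_t)^2}{2J_t}\le\frac{M}{m\alpha}\,\norm{\theta-\theta_t}_{V_t}^2\,b_t .
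\end{equation}
\end{lemma}

\begin{proof}
By~\eqref{eq:rule}, $\theta_t$ maximises $J$ over $\cC_t(\alpha)$ and $J_t=\ip{\theta_t}{x_t}$. The ellipsoid contains a nonzero vector, so $J_t>0$, and $J=\sqrt{J^2}$ is differentiable at $\theta_t$. The nonnegative function $J-\ip{\cdot}{x_t}$ vanishes at $\theta_t$, so $\nabla J(\theta_t)=x_t$ and $\nabla J^2(\theta_t)=2J_tx_t$.

For any $v$ with $\norm{v}_{V_t}\le\alpha$, add the lower bounds in~\eqref{eq:curv} for $D_{J^2}(\hat\theta_t\pm v,\hat\theta_t)$. The linear terms cancel, and
\begin{align*}
m\norm{v}_*^2
&\le J^2(\hat\theta_t+v)+J^2(\hat\theta_t-v)-2J^2(\hat\theta_t)\\
&\le2\bigl(J^2(\theta_t)-J^2(\hat\theta_t)\bigr)&&\bigl(\hat\theta_t\pm v\in\cC_t(\alpha)\bigr)\\
&\le4J_t\ip{x_t}{\theta_t-\hat\theta_t}&&\bigl(D_{J^2}(\hat\theta_t,\theta_t)\ge0\bigr)\\
&\le4J_t\,\alpha\,b_t&&(\text{Cauchy--Schwarz}).
\end{align*}
The maximum of the left side over $v$ is $m\alpha^2\omega_t$, which proves~\eqref{eq:width}.

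Next, $D_{J^2}(\theta,\theta_t)=J(\theta)^2+J_t^2-2J_t\ip{\theta}{x_t}$. Hence the left side of~\eqref{eq:gap} equals
\[
\frac{D_{J^2}(\theta,\theta_t)}{2J_t}
\le\frac{M}{4J_t}\norm{\theta-\theta_t}_*^2
\le\frac{M\omega_t}{4J_t}\norm{\theta-\theta_t}_{V_t}^2 ,
\]
by the upper bound in~\eqref{eq:curv} and the definition of $\omega_t$. On inserting~\eqref{eq:width}, the factor $J_t$ cancels and~\eqref{eq:gap} follows.
\end{proof}

\begin{lemma}[What the bonus controls]\label{lem:bonus}
Under Assumption~\ref{ass:set}, on $\cE$, for all $1\le t\le s\le T$,
\[
\text{\upshape(i)}\ \ r_t\le Gb_t,\qquad
\text{\upshape(ii)}\ \ \omega_t\le\frac{8(J_\star+Gb_t)\,b_t}{m\alpha},\qquad
\text{\upshape(iii)}\ \ \norm{x_s}_{V_t^{-1}}\le Kb_t .
\]
\end{lemma}

\begin{proof}
Put $\gamma:=\alpha+\beta$. Since $V_t\preceq V_s$, $\theta_s\in\cC_s(\alpha)$ and $\theta^\star\in\cC_s(\beta)$,
\begin{equation}\label{eq:nested}
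\norm{\theta_s-\theta^\star}_{V_t}\le\norm{\theta_s-\theta^\star}_{V_s}\le\gamma\qquad\text{whenever }t\le s\le T.
\end{equation}
Thus~\eqref{eq:gap} at $\theta=\theta^\star$ gives $r_t+(J_\star-J_t)^2/(2J_t)\le Gb_t$. Both terms on the left are nonnegative, so (i) holds. The second term is at least $J_t/2-J_\star$, so $J_t\le2(J_\star+Gb_t)$, and~\eqref{eq:width} gives (ii).

For (iii), take any $u$ with $\norm{u}_{V_t}\le2\gamma$ and set $\theta:=\theta_s+u$. Two uses of~\eqref{eq:nested} give $\norm{\theta-\theta_t}_{V_t}\le4\gamma$. The action $x_s$ is optimal for $\theta_s$, so $\ip{\theta_s}{x_s-x_t}\ge0$. Therefore, by~\eqref{eq:gap},
\[
\ip{u}{x_s-x_t}\le\ip{\theta}{x_s-x_t}\le J(\theta)-\ip{\theta}{x_t}\le16\,Gb_t .
\]
Maximising over $u$ gives $\norm{x_s-x_t}_{V_t^{-1}}\le8(G/\gamma)\,b_t$. Since $G/\gamma\ge1$ and $K=9G/\gamma$, the triangle inequality proves (iii).
\end{proof}

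\subsection{Counting large bonuses}\label{sec:count}

The next lemma uses nothing about the algorithm except the weak greediness in (iii).

\begin{lemma}[Restarted count]\label{lem:count}
Let $x_1,\dots,x_T$ be any vectors in the unit ball such that $\norm{x_s}_{V_t^{-1}}\le Kb_t$ for all $1\le t\le s\le T$. Then at most $N_0$ rounds have $b_t>1$, and for every $\varepsilon>0$,
\[
\bigl|\{t\in[T]:\varepsilon<b_t\le1\}\bigr|\le\frac{11\,dL}{\varepsilon^2}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: the standard count.} Let $S\subseteq[T]$ be nonempty, with first element $n$. Suppose that $a\in(0,1]$ and $R>0$ satisfy $b_t\ge a$ and $\norm{x_t}_{V_n^{-1}}\le Ra$ for all $t\in S$. We claim that
\begin{equation}\label{eq:count}
|S|\le\frac{4d\log(2R^2)}{a^2}.
\end{equation}
Starting from $V_n$, add the matrices $x_tx_t^\top$, $t\in S$, in increasing order of $t$. Just before $x_tx_t^\top$ is added, the current matrix $W$ satisfies $W\preceq V_t$. The determinant is therefore multiplied by $1+\norm{x_t}_{W^{-1}}^2\ge1+a^2\ge e^{a^2/2}$. With the AM--GM inequality $\det A\le(\Tr A/d)^d$ for $A\succeq0$, this gives
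\[
e^{|S|a^2/2}\le\det\Bigl(I+\sum_{t\in S}V_n^{-1/2}x_tx_t^\top V_n^{-1/2}\Bigr)\le\Bigl(1+\frac{|S|R^2a^2}{d}\Bigr)^d .
\]
In terms of $z:=|S|a^2/(4d)>0$, we have shown $e^{2z}-1\le4R^2z$. But $e^{2z}-1=2e^z\sinh z\ge2ze^z$, so $e^z\le2R^2$, which is~\eqref{eq:count}.

\emph{Step 2: bonuses above one.} We have $\norm{x_t}_{V_n^{-1}}\le\lambda_0^{-1/2}$ for all $t$ and $n$. So the set $\{t:b_t>1\}$ is empty if $\lambda_0\ge1$. Otherwise, \eqref{eq:count} with $a=1$ and $R=\lambda_0^{-1/2}$ bounds its size by $N_0$.

\emph{Step 3: one restart per level.} Let $a\in(0,1]$ and $S_a:=\{t:a<b_t\le2a\}$. If $S_a$ is nonempty and $n$ is its first element, the hypothesis gives
\[
\norm{x_t}_{V_n^{-1}}\le Kb_n\le2Ka\qquad\text{for all }t\in S_a.
\]
Thus~\eqref{eq:count} applies with $R=2K$, whatever the value of $a$, and $|S_a|\le4d\log(8K^2)/a^2\le8dL/a^2$. The sets $S_a$ with $a=2^j\varepsilon\le1$, $j\ge0$, cover $\{t:\varepsilon<b_t\le1\}$. The result follows because $8\sum_{j\ge0}4^{-j}<11$.
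\end{proof}

\subsection{From the count to spectral growth and regret}\label{sec:finish}

We work on $\cE$, where Lemma~\ref{lem:count} applies by Lemma~\ref{lem:bonus}(iii).

\begin{proof}[Proof of Theorem~\ref{thm:spectral}]
Let $\varepsilon:=5\sqrt{dL/t}$. The condition $t\ge T_B$ says that $N_0\le t/2$ and $G\varepsilon\le J_\star$. By Lemma~\ref{lem:count}, at most $N_0+11t/25<t$ rounds have a bonus above $\varepsilon$, so $b_s\le\varepsilon$ for some $s\le t$. By monotonicity of the width and Lemma~\ref{lem:bonus}(ii),
\[
\omega_t\le\omega_s\le\frac{8(J_\star+G\varepsilon)\,\varepsilon}{m\alpha}\le\frac{16J_\star\varepsilon}{m\alpha}=\frac1{c_0\sqrt t}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:regret}]
By Lemma~\ref{lem:count}, the rounds with $b_t>1$ contribute at most $\Delta N_0$ to the regret. By Lemma~\ref{lem:bonus}(i) and Lemma~\ref{lem:count}, the other rounds contribute at most
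\[
G\sum_{t:\,b_t\le1}b_t
=G\int_0^1\bigl|\{t:\varepsilon<b_t\le1\}\bigr|\,\mathrm d\varepsilon
\le G\int_0^\infty\min\Bigl\{T,\frac{11\,dL}{\varepsilon^2}\Bigr\}\,\mathrm d\varepsilon
=2G\sqrt{11\,dTL},
\]
and $2\sqrt{11}<7$.
\end{proof}

\section{Weak greediness matters: an example}

The following one-dimensional sequence, of the kind used by \citet{li2019} to show that the elliptical potential lemma is tight, explains the factor $L$. Fix $k>1$ and $T\ge2k^2\log k$, and let $\lambda_0=1$, $b:=\sqrt{2\log(k)/T}$ and $x_t:=b\,(1+b^2)^{(t-1)/2}$. Then $V_t=(1+b^2)^{t-1}\le k^2$, so $x_t\le bk\le1$ and $b_t=b$ for every $t\in[T]$. Moreover,
\[
\norm{x_s}_{V_t^{-1}}=b\sqrt{V_s/V_t}\le k\,b_t\quad(t\le s),
\qquad\text{while}\qquad
\sum_{t=1}^Tb_t=\sqrt{2T\log k}.
\]
So the logarithm of the greediness constant cannot be removed from Lemma~\ref{lem:count}, and $k=T^{1/4}$ recovers the classical $\sqrt{T\log T}$. The example concerns general sequences; it is not a lower bound for $\alpha$-LinUCB.

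\section*{Conclusion}

On a curved action set, the regret and spectral growth theorems for $\alpha$-LinUCB follow from the one-round Lemma~\ref{lem:round} and a standard determinant count. Applied at the true parameter, inequality~\eqref{eq:gap} does the work of optimism. Applied near later parameters, it allows the count to be restarted at every scale. The remaining factor $\sqrt L$ is independent of the horizon when $\alpha\ge\beta$, and of order $\sqrt{\log\log T}$ for fixed $\alpha$. We do not know whether the algorithm really incurs it.

\section*{AI use statement}
The proofs and text of this paper were produced by an AI system. They have not been formally verified or independently refereed.

\section*{Reproducibility Statement}
The paper has no experiments. Section~\ref{sec:proofs} contains the complete proofs, which invoke no lemma of \citet{benyahmed2026}.

\end{document}
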